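# Pure Differentially Private Diffusion Compression at Nearly the Gaussian Rate via Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based compression acquires a pure differential privacy guarantee if the Gaussian noise in each step is replaced by Laplace noise. Flamich et al. (2026) found that this doubles the bitrate, and their guarantee weakens as steps are added. We show that both costs are avoidable when the Gaussian denoiser is exact.

Our codec, *SignDiffC*, reveals randomized-response bits in a public random order and feeds them to the unmodified denoiser. Fix a tolerance $h\le1/10$. For every distribution of images with bounded pixels and every schedule, its rate (total relative entropy) and mean squared error are at most $1+O(h)$ times those of non-private Gaussian compression at signal-to-noise ratio $s$. With $C$ colour channels, the mechanism is $\epsilon$-private per pixel with $\epsilon=O(\sqrt{Cs}+Cs/h)$. As $Cs\to0$, we achieve $\epsilon=(2+o(1))\sqrt{Cs}$ with $h=o(1)$. As in the earlier work, the stochastic code multiplies $\epsilon$ by $2\alpha$, for a parameter $\alpha>1$.

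Conversely, every source-independent mechanism that stays within a constant factor of the Gaussian distortion on all sources needs $\epsilon\tanh(\epsilon/2)\ge2Cs$. Hence the constant 2 is optimal for such mechanisms. We also construct sources on which moment-matched Laplace noise loses an exponentially large factor in both rate and distortion.

## 1 Introduction

DiffC (Theis et al., 2022) compresses an image by transmitting progressively less noisy Gaussian observations of it. A diffusion model's denoiser predicts each observation, and a stochastic code pays only for the prediction error. Gaussian noise does not give pure differential privacy (DP). Flamich et al. (2026) therefore proposed DP-DiPP, which keeps the denoiser but uses Laplace noise of the same variance. Their experiments show little loss of utility and a bitrate about twice that of DiffC. Their privacy parameter is a sum over the steps, and for $T$ equal steps it grows like $\sqrt T$.

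These findings raise two questions. Why should a denoiser built for Gaussian noise work on other noise? And how much of the cost in rate and privacy is necessary?

The usual answer to the first question is universality: weak noise matters only through its variance. However, standard universality arguments incur an additive error for every pixel. This error can dwarf the rate and distortion of a highly compressible source, so we need a *multiplicative* guarantee. We show that no such guarantee holds for moment-matched Laplace noise. One does hold if the denoiser is told to expect slightly more noise than it receives.

The resulting theorem covers noise that looks nothing like Gaussian noise. At low signal-to-noise ratio (SNR), the denoiser's input may be an array in which each pixel holds either nothing or one random sign. We can thus spend each pixel's whole privacy budget in a single step, and choose that step at random. This removes the composition across steps, and it removes the factor two in the rate.

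Our contributions are the following.

- In Section 3, we prove that the exact Gaussian denoiser of any bounded source is robust to a class of non-Gaussian noises. The loss is a factor $1+O(h)$ in SNR and in error, with no additive term and no dependence on the dimension.
- In Section 4, we construct SignDiffC. With an exact denoiser, it has at most $1+8h$ times the rate and $1+\frac32h$ times the distortion of DiffC. Its privacy parameter does not depend on the number of steps. At low SNR and with $T$ equal steps, this parameter is smaller than that of DP-DiPP by a factor $(1-o(1))\sqrt{2CT}$.
- In Section 5.1, we prove a lower bound for all source-independent mechanisms, including those that correlate the pixels. For fixed $h$, it matches our mechanism up to a constant factor at every SNR. As $Cs\to0$, it matches the leading constant.
- In Section 5.2, we show that the factor two observed for DP-DiPP is not a worst-case bound. On fine schedules, a factor $2+O(h)$ does hold once the Laplace scale is slightly reduced.

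Low SNR is a natural regime at high resolution. If each pixel is repeated $n$ times, then SNR $s/n$ conveys the same information as SNR $s$ did before.

### 1.1 Notation

An image is $x=(x_1,\dots,x_d)$ with pixels $x_i\in[-1,1]^C$. A *source* is a distribution $\pi$ on images, and $X\sim\pi$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $e_1,\dots,e_C$ for the standard basis of $\mathbb R^C$. The letter $G$ denotes an independent standard Gaussian vector of the appropriate dimension. The *total variance* of a random vector is the trace of its covariance matrix. Information is measured in nats.

## 2 Background

### 2.1 Per-Pixel Differential Privacy

A mechanism $M$ is *$\epsilon$-private per pixel* if
$$\mathbb P[M(x)\in S]\le e^\epsilon\,\mathbb P[M(x')\in S]$$
for all events $S$ and all images $x,x'$ that differ in one pixel. This is pure DP (Dwork et al., 2006) with the neighbour relation used for DP-DiPP. We count any public randomness as part of the output.

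A mechanism is *source-independent* if the law of $M(x)$ does not involve $\pi$. The mechanisms in DiffC, DP-DiPP and SignDiffC all have this property. The model of the source is used only to code and to denoise their outputs.

### 2.2 Compression with Diffusion Models

It is convenient to index noise levels by SNR. Multiplying the diffusion latent $\gamma X+\sigma G$ by $\gamma/\sigma^2$ gives $tX+\sqrt t\,G$, where $t=\gamma^2/\sigma^2$. For any $y$, define
$$\pi_{t,y}(dx)\propto\exp\!\big(\langle x,y\rangle-\tfrac t2|x|^2\big)\,\pi(dx),\qquad m_t(y)=\int x\,\pi_{t,y}(dx).$$
We call $m_t$ the *exact denoiser*. Let
$$D(t)=\mathbb E\big|X-m_t(tX+\sqrt t\,G)\big|^2,\qquad I(t)=I(X;\,tX+\sqrt t\,G).$$
The function $D$ is nonincreasing, and $I'(t)=D(t)/2$ (Guo et al., 2005).

Fix a schedule $0=s_0<s_1<\dots<s_T=s$, and put $\Delta_j=s_j-s_{j-1}$. DiffC starts from $Y^0=0$. Step $j$ transmits the increment $Y^j-Y^{j-1}\sim\mathcal N(\Delta_jX,\Delta_j\mathrm I)$. Its proposal is the same law with $X$ replaced by $m_{s_{j-1}}(Y^{j-1})$.

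The *rate* of such a scheme is the expected sum of the relative entropies of the targets from the proposals. For DiffC, it is
$$R_{\mathrm G}=\frac12\sum_{j=1}^T\Delta_j\,D(s_{j-1}).$$
The final distortion is $D(s)$ if the decoder outputs the posterior mean, and $2D(s)$ if it outputs a posterior sample.

DP-DiPP replaces the Gaussians in both target and proposal by Laplace distributions of the same mean and variance. Its mechanism has the per-pixel guarantee
$$\epsilon_{\mathrm{Lap}}=2\sqrt2\,C\sum_{j=1}^T\sqrt{\Delta_j},$$
which equals $2C\sqrt{2sT}$ for equal steps.

### 2.3 The Poisson Private Representation

Like DP-DiPP, we turn samples into bits with the Poisson private representation (PPR) of Liu et al. (2024). Given $\alpha>1$, a target $P_x$ and a proposal $Q$, PPR sends an index $K$ into a shared list of samples from $Q$. We use three of its properties (their Proposition 4.2 and Theorems 4.3 and 4.5):

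1. The decoded sample has law exactly $P_x$.
2. $\mathbb E\ln K\le D_{\mathrm{KL}}[P_x\|Q]+O_\alpha(1)$.
3. If the target is $\epsilon$-DP for some neighbour relation, then, given the shared list, $K$ is $2\alpha\epsilon$-DP for that relation.

Thus the codelength is bounded by the rate plus an overhead for each call to PPR, logarithmic in that call's relative entropy. DP-DiPP pays the same kind of overhead, so we compare rates.

### 2.4 Denoising under the Wrong Noise

Replacing noise variables one at a time is Lindeberg's method (Chatterjee, 2006). It gives universality results for rank-one matrix estimation, under both matched (Krzakala et al., 2016) and mismatched likelihoods (Guionnet et al., 2023). These results have additive errors and concern product priors.

The closest results for arbitrary priors are the oracle inequalities for exponential weights (Leung & Barron, 2006; Dalalyan & Tsybakov, 2008). Dalalyan (2022) covers Bernoulli and Laplace noise, and his proof, like ours, rescales the noise inside a log-partition function. These inequalities require at least twice the Bayesian temperature. They also contain a relative entropy term that can be of order $d$ while $D(s)$ is exponentially small. We work near the Bayesian temperature and compare directly with $D(s)$.

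Tempering is a familiar remedy for misspecification (Grünwald & van Ommen, 2017). In diffusion compression, Yang et al. (2025) use uniform noise, with a model trained for that noise.

## 3 Gaussian Denoisers under Non-Gaussian Noise

The denoiser depends on the noise in one pixel only through the log-Laplace transform of a measure on a cube. It therefore suffices for the noise to resemble a Gaussian when tested against such functions.

Let $\Psi$ be the set of functions
$$\psi(z)=\ln\int e^{\langle z,u\rangle}\,\nu(du),\qquad z\in\mathbb R^C,$$
where $\nu$ is a nonzero finite measure supported on a translate of $[-1,1]^C$. If $\psi\in\Psi$ and $0\le\lambda\le1$, then $z\mapsto\psi(\lambda z+z_0)$ also belongs to $\Psi$.

**Definition 1 (Gaussian-like noise).** An integrable random vector $N\in\mathbb R^C$ is *$[b,a]$-Gaussian* if, for all $\psi\in\Psi$,
$$\mathbb E\psi(\sqrt b\,G)\le\mathbb E\psi(N)\le\mathbb E\psi(\sqrt a\,G),\tag{1}$$
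$$\mathbb E\langle N,\nabla\psi(N)\rangle\le a\,\mathbb E\operatorname{tr}\nabla^2\psi(N).\tag{2}$$

Since each $\psi$ is convex, the property survives enlarging the interval. It is also additive: the sum of independent $[b,a]$-Gaussian and $[b',a']$-Gaussian vectors is $[b+b',a+a']$-Gaussian. To see this, condition on one summand at a time.

The following lemma, proved in Appendix A, gives a sufficient condition in terms of moments.

**Lemma 3.1.** Let $\xi\in\mathbb R^C$ be centred, and let $0<Cv\le\delta\le1/100$. Suppose that for all $w\in[-2,2]^C$,
$$(1-\delta)v|w|^2\le\mathbb E\langle\xi,w\rangle^2\le v|w|^2,\qquad\big|\mathbb E\langle\xi,w\rangle^3\big|\le8\delta v|w|^2,$$
$$\mathbb E\big[\|\xi\|_1^2\,e^{2\|\xi\|_1}\langle\xi,w\rangle^2\big]\le2\delta v|w|^2.$$
Then $\xi$ is $[(1-7\delta)v,(1+7\delta)v]$-Gaussian.

We now state the robustness theorem. The denoiser below expects noise of variance $c$ and receives noise of variance about $a$, which is slightly smaller.

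**Theorem 3.2.** Let $0<h\le1/10$, $0\le\kappa\le h^2$ and $a>0$. Put $t=(1-h)^2a$ and $c=(1+h^2)a$. Let $\pi$ be any source. Suppose that, given $X$, the vectors $N_1,\dots,N_d$ are independent and $[(1-2\kappa)a,a]$-Gaussian. Let $Y=cX+N$, and draw $\hat X$ from $\pi_{c,Y}$. Then:

1. **Posterior mean:** $\mathbb E|X-m_c(Y)|^2\le(1+\frac32h)\,D(t)$.
2. **Posterior sample:** $\mathbb E|X-\hat X|^2\le2(1+2\kappa/h^2)\,D(t)\le6D(t)$.

*Proof.* Put $b=(1-2\kappa)a$, so that $t\le b\le a<c$. Define
$$F(z,r)=\ln\int\exp\!\big(\langle z,x-X\rangle-\tfrac r2|x-X|^2\big)\,\pi(dx).$$
This function is jointly convex in $(z,r)$. As a function of any one pixel $z_i$, it belongs to $\Psi$. Its derivatives are moments of the measure $\pi_{r,\,rX+z}$.

At $z=\sqrt r\,G$, this measure is the true posterior, and $-F$ is the information density of the Gaussian channel. Hence
$$\mathbb EF(\sqrt r\,G,r)=-I(r),\qquad\mathbb E\,\partial_rF(\sqrt r\,G,r)=-D(r).\tag{3}$$

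**Comparison with Gaussian noise.** Condition on $X$ and apply (1) to one pixel at a time. For $0<\lambda\le1$, this gives
$$\mathbb EF(\lambda N,\lambda^2a)\le\mathbb EF(\lambda\sqrt a\,G,\lambda^2a)=-I(\lambda^2a).\tag{4}$$
In the other direction, (1), convexity in $r$, and (3) give
$$\mathbb EF(N,c)\ge\mathbb EF(\sqrt b\,G,c)\ge-I(b)-(c-b)D(b).\tag{5}$$

Let $S=\mathbb E|X-\hat X|^2$, and let $V$ be the expected total variance of $\pi_{c,Y}$. Then
$$\mathbb E|X-m_c(Y)|^2=S-V,\qquad\mathbb E\,\partial_rF(N,c)=-S/2.$$
Applying (2) to each pixel gives $\mathbb E\langle N,\nabla_zF(N,c)\rangle\le aV$.

**Posterior mean.** Evaluate the tangent plane of $F$ at $(N,c)$ at the point $((1-h)N,t)$. Since $c-t=2ha$, convexity yields
$$\mathbb EF((1-h)N,t)\ge\mathbb EF(N,c)-haV+haS.$$
Combining this with (4) for $\lambda=1-h$ and with (5), we obtain
$$ha(S-V)\le I(b)-I(t)+(c-b)D(b)\le\Big(\frac{b-t}2+c-b\Big)D(t).$$
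The last bracket equals $ha+(c-b)/2$. As $c-b=(h^2+2\kappa)a\le3h^2a$, the first claim follows.

**Posterior sample.** Evaluate the same tangent plane at $(N,a)$, and use (4) with $\lambda=1$. We get
$$\frac{c-a}2\,S\le\mathbb EF(N,a)-\mathbb EF(N,c)\le I(b)-I(a)+(c-b)D(b)\le(c-b)D(t).$$
Dividing by $(c-a)/2=h^2a/2$ proves the second claim. ∎

## 4 Privatized Compression with Randomized Response

### 4.1 Random Signs as a Privacy Mechanism

Our mechanism has two standard ingredients. The first is randomized response (Warner, 1965), in its form for bounded real inputs (Duchi et al., 2018), applied to a random channel (Nguyên et al., 2016). The second is revealing coordinates in a random order, as in autoregressive diffusion models (Hoogeboom et al., 2022). Theorem 3.2 lets us combine them with a Gaussian denoiser.

**Definition 2 (SignDiffC).** Fix a schedule ending at $s$, a tolerance $0<h\le1/10$, and an integer $k\ge9Cs/h^2$. Set
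$$\kappa=\frac{9Cs}k,\qquad\theta^2=\frac{Cs}{(1-h)^2(1+\kappa)k},\qquad\rho=(1+h^2)(1+\kappa)\theta,\qquad c_j=\frac{1+h^2}{(1-h)^2}\,s_j.$$

1. **Common randomness.** For each pixel $i$ and each $l\in\{1,\dots,k\}$, draw a time $U_{il}$ uniformly from $(0,s]$ and a channel $A_{il}$ uniformly from $\{1,\dots,C\}$, all independently.
2. **Mechanism.** Draw independent signs $B_{il}\in\{-1,1\}$ with means $\rho\,x_{i,A_{il}}$. Step $j$ releases the signs with $U_{il}\in(s_{j-1},s_j]$.
3. **Decoder.** After step $j$, compute
$$Y^j_i=\theta\sum_{l=1}^k\mathbf 1[U_{il}\le s_j]\,B_{il}\,e_{A_{il}},\qquad m^j=m_{c_j}(Y^j).$$
4. **Code.** Encode the signs of step $j$ with PPR, in one or more publicly determined chunks. The proposal consists of independent signs with means $\rho\,m^{j-1}_{i,A_{il}}$.

Like DiffC, the scheme needs one denoiser evaluation per step.

### 4.2 Privacy, Distortion and Rate

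**Theorem 4.1.** For every $d$, $C$, schedule and source, SignDiffC with the exact denoiser has the following properties.

1. **Privacy:** The mechanism is $\epsilon$-private per pixel, with $\epsilon=2(1+2h)\sqrt{kCs}$. The PPR transcript, together with the common randomness, is $2\alpha\epsilon$-private per pixel. Both claims hold for any denoiser with values in $[-1,1]^{Cd}$.
2. **Distortion:** $\mathbb E|X-m^j|^2\le(1+\frac32h)D(s_j)$ for every $j$. A sample from $\pi_{c_j,Y^j}$ has distortion at most $2(1+2\kappa/h^2)D(s_j)$.
3. **Rate:** The rate is at most $(1+8h)R_{\mathrm G}$.

*Proof.* Let $\Gamma=(1+h^2)^3/(1-h)^2$. By convexity and evaluation at $h=1/10$, we have $\Gamma\le1+2.8h$. The other numerical bounds in $h$ below are checked in the same way. Since $\kappa\le h^2$,
$$\theta^2\le\rho^2\le\frac{\Gamma Cs}k,\qquad7\rho^2\le\kappa\le h^2.\tag{6}$$
In particular, $\rho<0.04$.

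**Privacy.** Each sign has privacy loss at most
$$\epsilon_0=\ln\frac{1+\rho}{1-\rho}\le\frac{2\rho}{1-\rho^2}.$$
Each pixel affects exactly $k$ signs, and (6) gives $k\epsilon_0\le2(1+2h)\sqrt{kCs}$.

For the transcript, fix two images that differ only in pixel $i$. Given the common randomness and the earlier messages, a chunk containing $n$ signs of pixel $i$ has likelihood ratio at most $e^{2\alpha n\epsilon_0}$. These counts $n$ sum to $k$ along every transcript. Multiplying the ratios proves the claim.

**Distortion.** The case $j=0$ is immediate, since $m^0=\mathbb EX$. For $j\ge1$, put $p=s_j/s$ and condition on $X=x$. Then $Y^j_i$ is a sum of $k$ independent copies of $\theta W$, where
$$W=\mathbf 1[U\le s_j]\,B\,e_A,\qquad\mathbb EW=p\rho\,x_i/C.$$
We check Lemma 3.1 for $\xi=\theta(W-\mathbb EW)$, with $v=\theta^2p/C$ and $\delta=\rho^2$. Note that $Cv\le\delta$.

Fix $w\in[-2,2]^C$. Let $Z=\langle W,w\rangle$, $\mu=\mathbb EZ$ and $q=\mathbb EZ^2=p|w|^2/C$, so that $\theta^2q=v|w|^2$. Directly from the definition of $W$,
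$$\mu^2\le\rho^2q,\qquad|\mu|\le2\rho,\qquad|\mathbb EZ^3|\le2\rho q.$$
Thus $\operatorname{Var}Z\in[(1-\delta)q,q]$, and
$$|\mathbb E(Z-\mu)^3|=|\mathbb EZ^3-\mu(3q-2\mu^2)|\le8\rho q.$$
Since $\theta\le\rho$, the first two conditions hold. Moreover, $\|\xi\|_1\le\rho(1+\rho)$, so $\|\xi\|_1^2e^{2\|\xi\|_1}\le2\delta$. This gives the third condition.

By (6), $\xi$ is therefore $[(1-\kappa)v,(1+\kappa)v]$-Gaussian. Put
$$a=(1+\kappa)kv=s_j/(1-h)^2.$$
By additivity, $Y^j_i-\mathbb EY^j_i$ is $[(1-2\kappa)a,a]$-Gaussian. The mean is
$$\mathbb EY^j_i=k\theta p\rho\,x_i/C=(1+h^2)a\,x_i=c_jx_i.$$
The pixels are independent given $X$, so Theorem 3.2 applies with $t=s_j$ and proves both bounds.

**Rate.** For $y,y'\in[-1,1]$, the relative entropy between signs with means $\rho y$ and $\rho y'$ is at most
$$\frac{\rho^2(y-y')^2}{2(1-\rho^2)}.$$
Indeed, it is the Bregman divergence of a function whose second derivative at $u$ is $1/(1-u^2)$.

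A sign sent in step $j+1$ was absent from $Y^j$, and we must account for this conditioning. Let $Y^{j,il}$ be $Y^j$ with the summand $(i,l)$ deleted. Define
$$E_j=\sum_i\mathbb E\big|X_i-m_{c_j}(Y^{j,il})_i\big|^2,$$
which does not depend on $l$. The pair $(X,Y^{j,il})$ is independent of $(U_{il},A_{il})$, and $Y^{j,il}=Y^j$ whenever $U_{il}>s_j$. Hence the expected cost of step $j+1$ is at most
$$k\cdot\frac{\Delta_{j+1}}{sC}\cdot\frac{\rho^2}{2(1-\rho^2)}\,E_j\le\frac\Gamma{1-\rho^2}\cdot\frac{\Delta_{j+1}}2\,E_j.\tag{7}$$

We have $E_0=D(0)$. For $j\ge1$, let $\tau_i$ be the total variance of pixel $i$ under $\pi_{c_j,Y^j}$. The arrays $Y^j$ and $Y^{j,il}$ differ in only one coordinate, by at most $\theta$. For $y$ on the segment between them, $\pi_{c_j,y}$ has density at most $e^{2\theta}$ with respect to $\pi_{c_j,Y^j}$. Under it, pixel $i$ thus has total variance at most $e^{2\theta}\tau_i$.

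The derivative of $m_{c_j}(y)_i$ in the changing coordinate is the covariance of pixel $i$ with that coordinate. The coordinate has variance at most 1, so Cauchy–Schwarz gives
$$\big|m_{c_j}(Y^{j,il})_i-m^j_i\big|\le\theta e^\theta\sqrt{\tau_i}.$$
The posterior sample bound implies $\sum_i\mathbb E\tau_i\le6D(s_j)$. By Minkowski's inequality and (6),
$$\sqrt{E_j}\le\Big(\sqrt{1+\tfrac32h}+\sqrt6\,\theta e^\theta\Big)\sqrt{D(s_j)}\le\big(1+\tfrac74h\big)\sqrt{D(s_j)}.$$
Finally, $\Gamma(1+\frac74h)^2/(1-h^2/7)\le1+8h$. Summing (7) over $j$ completes the proof. ∎

Two choices of parameters are of particular interest.

- **Any SNR.** Taking $k=\lceil9Cs/h^2\rceil$ gives $\epsilon\le2.4\,(\sqrt{Cs}+3Cs/h)$.
- **One sign per pixel.** If $Cs\le1/900$, we may take $k=1$ and $h=3\sqrt{Cs}$. Then
$$\epsilon=2\sqrt{Cs}\,\big(1+6\sqrt{Cs}\big),\qquad\text{rate}\le\big(1+24\sqrt{Cs}\big)R_{\mathrm G},\qquad\text{distortion}\le\big(1+4.5\sqrt{Cs}\big)D(s).$$

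For small enough $Cs$, taking $k=1$ and $h=(9Cs)^{1/3}$ also brings the distortion of the posterior sample down to $(2+o(1))D(s)$.

## 5 Lower Bounds

### 5.1 The Privacy Needed to Match Gaussian Noise

Could a source-independent mechanism be more private, perhaps by correlating its noise across pixels? We show that below an explicit threshold it must fail badly on some source, even with unlimited rate and an optimal decoder.

**Theorem 5.1.** Suppose $\epsilon\tanh(\epsilon/2)<2Cs$. There is a $\gamma>0$ such that the following holds for all sufficiently large $d$. For every mechanism $M$ that is $\epsilon$-private per pixel, there is a source with
$$D(s)\le e^{-\gamma d}\qquad\text{and}\qquad\mathbb E\big|X-\mathbb E[X\mid M(X)]\big|^2\ge\gamma d.$$

*Proof.* Put $L=\epsilon\tanh(\epsilon/2)$. If a likelihood ratio $\Lambda$ has mean 1 and lies in $[e^{-\epsilon},e^\epsilon]$, then convexity gives $\mathbb E[\Lambda\ln\Lambda]\le L$. So the outputs of $M$ on neighbouring images have relative entropy at most $L$.

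**The source.** Consider a pixel that is white, $(1,\dots,1)$, with probability $p$, and black, $(-1,\dots,-1)$, otherwise. Let $\iota(p)$ be its mutual information with its Gaussian observation at SNR $s$. Write $P_+$ and $P_-$ for the two laws of that observation. Then
$$\iota(p)\ge p\,D_{\mathrm{KL}}[P_+\,\|\,pP_++(1-p)P_-],\qquad D_{\mathrm{KL}}[P_+\|P_-]=2Cs.$$
By lower semicontinuity of relative entropy, $\liminf_{p\to0}\iota(p)/p\ge2Cs>L$. Fix $p$ and $r$ with $pL<r<\iota(p)$.

Let $\mathcal B$ be a list of $\lceil e^{rd}\rceil$ independent images, each with independent pixels of this law. Let $X$ be a uniformly chosen entry of $\mathcal B$, and put $Y=sX+\sqrt s\,G$. Each value of $\mathcal B$ defines a source.

**Gaussian noise succeeds.** We use the random coding theorem (Gallager, 1968, Chapters 5 and 7). Since $r<\iota(p)$, the entry can be identified from $(Y,\mathcal B)$ with average error probability at most $e^{-\beta d}$, for some $\beta>0$ and all large $d$. Together with Fano's inequality, this gives
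$$\mathbb E_{\mathcal B}D(s)\le4Cd\,e^{-\beta d},\qquad I(X;Y\mid\mathcal B)\ge rd-o(d).$$

**The mechanism fails.** Write $M$ for $M(X)$. Without conditioning on $\mathcal B$, the pixels of $X$ are independent. Also, $\mathcal B\to X\to M$ is a Markov chain. The standard information bound for DP with independent inputs (cf. McGregor et al., 2010) now reads
$$I(X;M\mid\mathcal B)\le I(X;M)\le\sum_iI(X_i;M\mid X_{-i})\le dpL.$$
For the last step, bound each mutual information using as reference law the output of $M$ when pixel $i$ is black.

Let $\mathcal E(\mathcal B)$ be the least mean squared error of estimating $X$ from $M$ under the source $\mathcal B$. Using the reference law $\mathcal N(s\,\mathbb E[X\mid M,\mathcal B],\,s\mathrm I)$ for $Y$, we get
$$I(X;Y\mid M,\mathcal B)\le\frac s2\,\mathbb E\,\mathcal E(\mathcal B).$$
Therefore
$$rd-o(d)\le I(X;Y\mid\mathcal B)\le dpL+\frac s2\,\mathbb E\,\mathcal E(\mathcal B).$$

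Put $\gamma_1=(r-pL)/(2s)$. For large $d$, we have $\mathbb E\,\mathcal E(\mathcal B)\ge2\gamma_1d$. Since $\mathcal E(\mathcal B)\le Cd$, the event $\mathcal E(\mathcal B)\ge\gamma_1d$ has probability at least $\gamma_1/C$. By Markov's inequality, the event $D(s)\le e^{-\beta d/2}$ has probability tending to 1. Some list $\mathcal B$ satisfies both, and we take $\gamma=\min\{\gamma_1,\beta/2\}$. ∎

Let $\epsilon^*(s)$ be the infimum of those $\epsilon$ for which some family of source-independent, per-pixel $\epsilon$-private mechanisms permits distortion at most a constant times $D(s)$. The constant must be the same for all $d$ and all sources. Since $\epsilon\tanh(\epsilon/2)\le\min\{\epsilon^2/2,\epsilon\}$, Theorems 4.1 and 5.1 give the following.

**Corollary 5.2.** For all $s>0$,
$$2\max\{\sqrt{Cs},\,Cs\}\le\epsilon^*(s)\le2.4\sqrt{Cs}+72\,Cs.$$
If $Cs\le1/900$, then
$$2\sqrt{Cs}\le\epsilon^*(s)\le2\sqrt{Cs}+12\,Cs.$$

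The lower bound also applies to the transcript of any exact stochastic code for such a mechanism, because decoding is post-processing.

Source-independence cannot be dropped from the corollary. Posterior sampling is itself private (Wang et al., 2015), and releasing only an exact sample from $\pi_{s,\,sx+\sqrt sG}$ is $4Cs$-private per pixel with distortion $2D(s)$. That privacy argument relies on an exact sampler, whereas the one in Theorem 4.1 holds for any denoiser.

### 5.2 Moment Matching Is Not Enough

Flamich et al. (2026, Appendix C) explain their factor two by comparing Gaussian and Laplace relative entropies at the same prediction error. However, the prediction errors themselves can be very different. Our example uses a decoy of tiny prior mass, in the spirit of classical examples of posterior inconsistency (Barron et al., 1999).

**Theorem 5.3.** Fix $C$ and a schedule with $T\ge2$. There is a $\gamma>0$ such that, for all sufficiently large $d$, some source has the following properties under the exact denoiser.

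1. **DiffC:** Its rate and distortion are at most $e^{-\gamma d}$.
2. **DP-DiPP:** Its rate and its distortion $\mathbb E|X-m_s(Y^T)|^2$ are at least $\gamma d$.

*Proof.* Let $N_j$ be the noise accumulated in one coordinate after $j\ge1$ Laplace steps, and put $\Lambda_j=e^{N_j-s_j/2}$. A centred Laplace variable of variance $\Delta$ has exponential moment $1/(1-\Delta/2)$ if $\Delta<2$, and $\infty$ otherwise. In both cases, this exceeds $e^{\Delta/2}$. Hence $\mathbb E\Lambda_j>1$.

As $p\downarrow0$, the function $p^{-1}\ln(1-p+p\Lambda_j)$ increases to $\Lambda_j-1$. It is bounded below for $p\le1/2$. By monotone convergence, we can fix $p>0$ such that
$$g=\min_{1\le j\le T}\mathbb E\ln(1-p+p\Lambda_j)>0.$$

Put $n=Cd$ and $\omega=e^{-gn/2}$. With probability $1-\omega$, the source outputs the zero image. With probability $\omega$, it outputs a *decoy*, whose $n$ coordinates are independent Bernoulli($p$) variables in $\{0,1\}$. Then $D(t)\le n\omega$ for all $t$, so DiffC has exponentially small rate and distortion.

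Now run DP-DiPP on the zero image, and write $\Lambda_{j,1},\dots,\Lambda_{j,n}$ for the values of $\Lambda_j$ in the $n$ coordinates. Under $\pi_{s_j,Y^j}$, the odds in favour of the decoy component are
$$\frac\omega{1-\omega}\prod_{i=1}^n(1-p+p\Lambda_{j,i}).$$
By the law of large numbers, these odds tend to infinity in probability.

Within the decoy component, coordinate $i$ has mean $p\Lambda_{j,i}/(1-p+p\Lambda_{j,i})$. This is at least $p$ when $\Lambda_{j,i}\ge1$, an event of positive probability. So, with probability tending to 1, a fixed positive fraction of the coordinates of $m_{s_j}(Y^j)$ are at least $p/2$.

Taking $j=T$ gives distortion $\Omega(d)$. Taking $j=1$, each such coordinate costs at least $\phi(\sqrt{2\Delta_2}\,p/2)>0$ nats in step 2. Here $\phi(u)=u-1+e^{-u}$ is the relative entropy between unit-scale Laplace laws whose means differ by $u$. The rate is therefore $\Omega(d)$. ∎

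The constant $\gamma$ may be very small, so this does not conflict with the experiments on DP-DiPP. It does show that some correction is needed for a multiplicative guarantee. On fine schedules, a small correction is enough.

**Corollary 5.4.** Let $0<h\le1/10$, suppose every $\Delta_j\le h^2/35$, and define $c_j$ as in Definition 2. Run DP-DiPP on the schedule $(c_j)$, with every Laplace scale divided by $1+h^2$. With the exact denoiser, every source has distortion at most $(1+\frac32h)D(s)$ and rate at most $2(1+5h)R_{\mathrm G}$. Here $R_{\mathrm G}$ refers to the schedule $(s_j)$.

*Proof.* Treat each coordinate as a pixel with one channel, and put $\delta=h^2/7$. The noise $\xi$ in step $j$ has variance
$$v_j=\frac{\Delta_j}{(1-h)^2(1+h^2)}\le\frac\delta4.$$
It is symmetric, and
$$\mathbb E[\xi^4e^{2|\xi|}]=\frac{6v_j^2}{(1-\sqrt{2v_j})^5}\le8v_j^2\le2\delta v_j.$$
By Lemma 3.1 and additivity, Theorem 3.2 applies after step $j$ with $\kappa=h^2$, $t=s_j$ and $c=c_j$. The error at that point is thus at most $(1+\frac32h)D(s_j)$.

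Since $\phi(u)\le u^2/2$, step $j$ costs at most $(c_j-c_{j-1})^2/v_j=\Gamma\Delta_j$ times the preceding squared error. Summing and using $\Gamma(1+\frac32h)\le1+5h$ proves the claim. ∎

## 6 Discussion and Future Directions

With an exact denoiser, pure per-pixel privacy is compatible with nearly the rate and distortion of Gaussian diffusion on every bounded source. For source-independent mechanisms, we determined the required privacy parameter up to a constant factor at every SNR, and up to a factor $1+o(1)$ at low SNR.

Several limitations remain. Our rate and distortion bounds evaluate the exact denoiser on inputs that are atypical under Gaussian noise. Accuracy of a trained network on Gaussian inputs does not imply accuracy there, and we have not run experiments. These bounds also assume exact PPR, and they concern squared error rather than realism. We leave the factor $2\alpha$ of PPR untouched.

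Finally, our constants at high SNR are large. It would be interesting to know whether a codec built on a Gaussian denoiser can approach the threshold $\epsilon\tanh(\epsilon/2)=2Cs$ in that regime too.

## References

- Barron, A., Schervish, M. J., and Wasserman, L. The consistency of posterior distributions in nonparametric problems. *Annals of Statistics*, 1999.
- Chatterjee, S. A generalization of the Lindeberg principle. *Annals of Probability*, 2006.
- Dalalyan, A. S. Simple proof of the risk bound for denoising by exponential weights for asymmetric noise distributions. arXiv:2212.12950, 2022.
- Dalalyan, A. S. and Tsybakov, A. B. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*, 2008.
- Duchi, J. C., Jordan, M. I., and Wainwright, M. J. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
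- Flamich, G., Güner, Ö. S., Liu, Y., and Gündüz, D. Scalable differentially private data compression via diffusion and stochastic codes. arXiv:2607.03392, 2026.
- Gallager, R. G. *Information Theory and Reliable Communication*. Wiley, 1968.
- Grünwald, P. and van Ommen, T. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 2017.
- Guionnet, A., Ko, J., Krzakala, F., and Zdeborová, L. Estimating rank-one matrices with mismatched prior and noise: universality and large deviations. arXiv:2306.09283, 2023.
- Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.
- Hoogeboom, E. et al. Autoregressive diffusion models. *ICLR*, 2022.
- Krzakala, F., Xu, J., and Zdeborová, L. Mutual information in rank-one matrix estimation. *IEEE ITW*, 2016.
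- Leung, G. and Barron, A. R. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 2006.
- Liu, Y., Chen, W.-N., Özgür, A., and Li, C. T. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.
- McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. The limits of two-party differential privacy. *FOCS*, 2010.
- Nguyên, T. T. et al. Collecting and analyzing data from smart device users with local differential privacy. arXiv:1606.05053, 2016.
- Theis, L., Salimans, T., Hoffman, M. D., and Mentzer, F. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.
- Wang, Y.-X., Fienberg, S. E., and Smola, A. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.
- Warner, S. L. Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 1965.
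- Yang, Y., Will, J. C., and Mandt, S. Progressive compression with universally quantized diffusion models. *ICLR*, 2025.

## Appendix A: Proof of Lemma 3.1

Since $\xi$ is centred, adding an affine function to $\psi$ affects neither (1) nor (2). We may therefore assume that $\nu$ is a centred probability measure. Then $\psi\ge0$, and $\nu$ is supported in $[-2,2]^C$.

Let $\tau(z)=\operatorname{tr}\nabla^2\psi(z)$. This is the total variance of the tilted measure $e^{\langle z,u\rangle-\psi(z)}\nu(du)$, so $\tau\le C$. Put $V=\tau(0)=\int|u|^2\,\nu(du)$. The case $V=0$ is trivial, so assume $V>0$.

**A lower bound on the curvature.** The function
$$\tau(z)e^{2\psi(z)}=\frac12\iint|u-u'|^2e^{\langle z,u+u'\rangle}\,\nu(du)\,\nu(du')$$
is log-convex and equals $V$ at the origin. For any centred random vector $\zeta$, two applications of Jensen's inequality give
$$\mathbb E\tau(\zeta)\ge\exp\big(\mathbb E\ln\tau(\zeta)\big)\ge V\exp\big(-2\,\mathbb E\psi(\zeta)\big).\tag{8}$$

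**Gaussian noise.** Let $g(t)=\mathbb E\psi(\sqrt t\,G)$. Then $g(0)=0$ and $g'(t)=\frac12\mathbb E\tau(\sqrt t\,G)$. Hence $g(t)\le Ct/2$, and (8) gives $g'(t)\ge\frac V2e^{-Ct}$.

In the other direction, $\psi\ge0$ implies $\tau(z)\le\int|u|^2e^{\langle z,u\rangle}\nu(du)$. Since $|u|^2\le4C$ on the support of $\nu$, this gives $g'(t)\le\frac V2e^{2Ct}$. Thus
$$\frac{tV}2\,e^{-Ct}\le g(t)\le\frac{tV}2\,e^{2Ct}.\tag{9}$$

**The noise $\xi$.** For fixed $\xi$, let $f(r)=\psi(r\xi)$ for $r\in[0,1]$. Its derivatives are the cumulants of $\langle\xi,u\rangle$ under the tilted measure. In particular,
$$f(0)=f'(0)=0,\qquad f''(0)=\int\langle\xi,u\rangle^2\,\nu(du),\qquad f'''(0)=\int\langle\xi,u\rangle^3\,\nu(du).$$

The variable $\langle\xi,u\rangle$ lies in an interval of length $\ell=2\|\xi\|_1$. Its central moments therefore satisfy $\mu_4\le\ell^2\mu_2$ and $\mu_2\le\ell^2/4$, so $|\mu_4-3\mu_2^2|\le\ell^2\mu_2$. The tilted measure has density at most $e^{2\|\xi\|_1}$ with respect to $\nu$. It follows that
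$$|f''''(r)|\le4\|\xi\|_1^2\,f''(r)\le4\|\xi\|_1^2\,e^{2\|\xi\|_1}\int\langle\xi,u\rangle^2\,\nu(du).$$

Integrating the hypotheses of the lemma over $w\sim\nu$, we obtain
$$\mathbb Ef''(0)\in[(1-\delta)vV,\,vV],\qquad|\mathbb Ef'''(0)|\le8\delta vV,\qquad\mathbb E\sup_{r\in[0,1]}|f''''(r)|\le8\delta vV.$$
Taylor's theorem, applied to $f(1)$ and to $f'(1)$, now gives
$$(1-5\delta)\frac{vV}2\le\mathbb E\psi(\xi)\le(1+5\delta)\frac{vV}2,\qquad\mathbb E\langle\xi,\nabla\psi(\xi)\rangle\le\Big(1+\frac{16}3\delta\Big)vV.\tag{10}$$

**Conclusion.** Put $b=(1-7\delta)v$ and $a=(1+7\delta)v$. For $\delta\le1/100$,
$$(1-7\delta)e^{2\delta}\le1-5\delta,\qquad(1+7\delta)e^{-1.1\delta}\ge1+\tfrac{16}3\delta.$$
Since $Cb\le\delta$ and $Ca\le1.1\delta$, (9) and (10) give $g(b)\le\mathbb E\psi(\xi)\le g(a)$, which is (1).

Since $vV\le Cv\le\delta$, (10) also gives $2\,\mathbb E\psi(\xi)\le1.1\delta$. By (8),
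$$a\,\mathbb E\tau(\xi)\ge(1+7\delta)e^{-1.1\delta}\,vV\ge\Big(1+\frac{16}3\delta\Big)vV\ge\mathbb E\langle\xi,\nabla\psi(\xi)\rangle,$$
which is (2). ∎
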